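\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\CS{\mathcal{S}}
\def\supp{{\rm supp}}
\def\Prox{{\rm Prox}}

\title{The Kurdyka--\L{}ojasiewicz Exponent of\\ $L_q$ $(0<q<1)$ Norm Regularized Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence rates for $L_q$ norm regularized optimization are usually derived from the second-order sufficient condition or from an assumed Kurdyka--\L{}ojasiewicz (KL) exponent. The value of this exponent has been unknown even for least squares. This paper determines its supremum over all dimensions, for every $q\in(0,1)$ and for continuously differentiable piecewise quadratic losses. The supremum is $2/3$ at local minimizers, $3/4$ at points satisfying the second-order necessary condition, and $1$ at strict saddle points. We also find the actual rates. If the limit of a descent method satisfies the second-order necessary condition, then the error decays either at least linearly or at the exact order $1/k$. This covers iterative thresholding and proximal semismooth Newton pursuit. In contrast, least squares problems realize every singularity, to any prescribed order, at saddle points with a single negative eigenvalue, and iterative thresholding started from zero can be slower than any given power of $1/k$. Such examples exist with condition numbers arbitrarily close to $2/q$, the bound below which linear convergence is known.
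\end{abstract}

\section{Introduction}
This paper concerns the sparse optimization problem
\begin{equation}\label{sol}
\min_{x\in\R^n}~F(x):=f(x)+\lambda\|x\|_q^q,\tag{SOLq}
\end{equation}
where $\lambda>0$, $q\in(0,1)$ and $\|x\|_q^q:=\sum_i|x_i|^q$. The loss $f$ is continuously differentiable and piecewise quadratic, so its gradient is strongly semismooth. The main example is the compressive sensing (CS) loss $f_{cs}(x)=\frac12\|Ax-b\|^2$. Others are the Huber loss and the squared hinge loss of the support vector machine (SVM).

Zhou, Xiu, Wang and Peng \cite{ZXWP} proved that their proximal semismooth Newton pursuit (PSNP) and its conditional variant (PCSNP) converge quadratically when the limit satisfies the second-order sufficient condition. This condition concerns a point that is not known in advance, and it can fail. We ask how degenerate a stationary point of \eqref{sol} can be, and how fast algorithms converge without the condition. The standard measure of degeneracy is the KL exponent, which lies in $[0,1)$. Exponent $1/2$ gives linear convergence, and an exponent $\theta>1/2$ gives an error $O(k^{-(1-\theta)/(2\theta-1)})$ after $k$ steps \cite{AB}.

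\subsection{Prior arts}
We review only work on exponents and local rates.

{\bf a) KL exponents.} Li and Pong \cite{LP} obtained the exponent $1/2$ for least squares with several piecewise quadratic penalties. Their calculus does not cover $|t|^q$. Hu, Li, Meng and Yang \cite[Section 1]{HLMY} recorded that the exponent of the $L_q$ regularized function is unknown. They proved that every local minimizer of the CS problem satisfies the second-order sufficient condition, which gives the exponent $1/2$ at those points. Degenerate stationary points do exist \cite{CGWY}. For them, the bounds we know come from general real algebraic geometry. For example, if $q=i/j$ and the support has size $s$, then a substitution turns the CS problem into a polynomial of degree $2j$, and \cite{DK} gives the exponent $1-1/(2j(6j-3)^{s-1})$. The value $3/4$ has appeared for different models, such as piecewise quadratic functions on the sphere \cite{CPQ} and matrix factorization \cite{JO}.

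{\bf b) Convergence rates.} Convergence of the whole sequence follows from the framework of \cite{ABS}. Linear convergence of iterative thresholding is known under spectral and step size conditions \cite{ZLX}, or when the limit is a local minimizer of the CS problem \cite{HLMY}. The superlinear rate in \cite{WPY} assumes, among other conditions, both the second-order necessary condition and a local error bound. The quadratic rate in \cite{ZXWP} assumes the sufficient condition. Avoidance of strict saddle points is studied in \cite{BHWY}.

\begin{table}[h]
\centering
\caption{Worst cases over all dimensions, for each fixed $q\in(0,1)$.}\label{tab}
\small
\begin{tabular}{lllll}\toprule
Limit point & Loss & Sup.\ of exponents & Slowest rate & Ref.\\\midrule
Local minimizer & CS & $1/2$ & linear & \cite{HLMY}\\
Local minimizer & PQ, SVM & $2/3$ & $1/k$ & This paper\\
Second-order stationary & PQ, CS & $3/4$ & $1/k$ & This paper\\
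Strict saddle & PQ, CS & $1$ & no uniform power & This paper\\\bottomrule
\end{tabular}\\[1ex]
{\footnotesize PQ stands for all losses satisfying Assumption \ref{ass}. Rates refer to $\|x^k-x^*\|$.}
\end{table}

\subsection{Contributions}
The results are summarized in Table \ref{tab}. They fall into three groups.
\begin{itemize}
\item[A.] \textit{Sharp exponents independent of the dimension.} At every second-order stationary point, a cubic error bound holds and the KL exponent is below $3/4$. At every local minimizer the exponent is at most $2/3$. Neither constant can be lowered. No convexity, rank condition or rationality of $q$ is needed.

\item[B.] \textit{Exact rates without the sufficient condition.} A descent sequence with a second-order stationary limit either converges at least linearly, or its error has exact order $1/k$ and its objective gap has exact order $1/k^3$. This is better than the rate $k^{-1/2}$ that the exponent $3/4$ predicts. The slow case occurs for PSNP at a strict local minimizer of an SVM problem.

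\item[C.] \textit{Universality at saddle points.} Every polynomial singularity occurs, to any prescribed order, at a saddle point of a CS problem with one negative eigenvalue. Hence no exponent below $1$ is valid for all CS problems. For every $p\geq3$, iterative thresholding from $x^0=0$ can converge at the exact order $k^{-1/(p-2)}$. These examples satisfy $(q/2-\varepsilon)I\prec A^\top A\prec I$, so they show that the eigenvalue bound $q/(2\alpha)$ in \cite[Corollary 3.1]{ZXWP} is sharp at step size $\alpha=1$.
\end{itemize}
Two earlier ideas enter A and B. The negative fourth derivative of $|t|^q$ was used in \cite{HLMY} to exclude degenerate local minimizers. The comparison of a function with its radial derivative along curves comes from \cite{BL,KMP}.

\subsection{Organization}
Section \ref{sec:pre} fixes the notation and recalls the proximal operator. Section \ref{sec:exp} establishes the exponents and the universality theorem. Section \ref{sec:alg} derives the convergence rates and treats three standard losses. The last section concludes and states what remains open.

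\section{Preliminaries}\label{sec:pre}
This section collects the definitions and the standard facts used below.

\subsection{Notation}
The Euclidean norm is $\|\cdot\|$, and $\phi(t):=\lambda|t|^q$. Scalar functions act on vectors entrywise. The letter $C$ denotes positive constants that may change between lines, and $a\asymp b$ means $a/C\leq b\leq Ca$. Except in Example \ref{ex:lr}, we impose the following.

\begin{assumption}\label{ass}
$f$ is continuously differentiable and bounded from below, and $\R^n$ is a finite union of polyhedra on each of which $f$ is a polynomial of degree at most two.
\end{assumption}

Under this assumption $F$ is coercive and $\nabla f$ is Lipschitz. Since the limiting subdifferential of $\phi$ at $0$ is $\R$, we have
\[
G(x):={\rm dist}(0,\partial F(x))=\big\|\big(\nabla_if(x)+\phi'(x_i)\big)_{i\in\supp(x)}\big\|.
\]
In particular,
\begin{equation}\label{blow}
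G(x)\geq\lambda q|x_i|^{q-1}-\|\nabla f(x)\|,\qquad i\in\supp(x).
\end{equation}
A point $x^*$ is \emph{stationary} if $G(x^*)=0$.

\begin{definition}[{\bf KL exponent}]
The KL exponent $\vartheta(x^*)$ at a stationary point $x^*$ is the infimum of all $\theta\geq0$ for which there is a $C$ such that
\[
(F(x)-F(x^*))^\theta\leq C\,G(x)\quad\text{for all $x$ near $x^*$ with }F(x)>F(x^*).
\]
\end{definition}

By \eqref{blow}, every $x$ near $x^*$ whose support differs from that of $x^*$ has $G(x)\geq1$. So only points with the same support matter, and we may assume $x^*\neq0$. Put $\CS:=\supp(x^*)$, regard $u\in\R^{\CS}$ as a vector of $\R^n$ padded with zeros, and set
\[
\Delta(u):=F(x^*+u)-F(x^*).
\]
Then $G(x^*+u)=\|\nabla\Delta(u)\|$ for small $u$. Near $x^*$, the polyhedra containing $x^*$ coincide with cones with vertex $x^*$. Stationarity therefore gives, for small $u$,
\begin{equation}\label{expand}
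\Delta(u)=Q(u)+\lambda\sum_{i\in\CS}|x_i^*|^q\,g(u_i/x_i^*),\qquad g(t):=\sum_{j\geq3}\binom qj t^j.
\end{equation}
Here $Q$ is continuously differentiable and positively homogeneous of degree two, and $\nabla Q$ is linear on each of finitely many polyhedral cones covering $\R^\CS$. Note that $\binom q3>0>\binom q4$.

\begin{definition}[{\bf Second-order stationary point}]
A stationary point is \emph{second-order stationary} if $Q\geq0$ on $\R^\CS$. Otherwise it is a \emph{strict saddle point}.
\end{definition}

Every local minimizer is second-order stationary. For $f_{cs}$, the definition is the usual second-order necessary condition $\nabla^2_{\CS}F(x^*)\succeq0$.

On a small closed ball, $\Delta$ and $\nabla\Delta$ are globally subanalytic. We call such sets and functions \emph{definable}. The class is closed under Boolean and algebraic operations, projections and suprema. We use three standard facts \cite{DM,BDL}.
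\begin{itemize}
\item {\it Curve selection:} A point in the closure of a definable set is the limit of a definable curve in that set.
\item {\it Puiseux expansion:} Near $0$, a definable function on $(0,\epsilon)$ is either zero or a convergent fractional power series, which may be differentiated termwise.
\item {\it \L{}ojasiewicz inequality:} $|\Delta|^\theta\leq C\|\nabla\Delta\|$ near $0$ for some $\theta\in(0,1)$.
\end{itemize}

\subsection{Proximal operator of the $L_q$ norm}
Write $\Prox_{\alpha\phi}(z):={\rm argmin}_t\,\frac12(t-z)^2+\alpha\phi(t)$. As in \cite{ZXWP}, a point $x$ is \emph{P-stationary} with step size $\alpha$ if $x\in\Prox_{\alpha\phi}(x-\alpha\nabla f(x))$.

Our constructions use $\alpha=\lambda=1$, and we then write $\Prox$. Let
\[
c:=(2(1-q))^{1/(2-q)},\qquad \kappa:=c+qc^{q-1}.
\]
By \cite[Proposition 2.3]{ZXWP}, $\Prox$ is odd and vanishes on $(-\kappa,\kappa)$. On $(\kappa,\infty)$ it is the inverse of the analytic map $t\mapsto t+\phi'(t)$, $t>c$. At $\pm\kappa$ we select the value $0$. Hence $|\Prox(z)-z|\leq\kappa$ for all $z$.

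The Moreau envelope $e(z):=\min_t\frac12(t-z)^2+|t|^q$ is analytic on $(\kappa,\infty)$. With $t=\Prox(z)$ and $J=1+\phi''(t)\in(1-q/2,1)$, differentiation gives
\begin{equation}\label{env}
e'(z)=\phi'(t),\qquad e''(z)=\frac{\phi''(t)}{J}<0,\qquad e^{(4)}(z)=\frac{\phi^{(4)}(t)}{J^4}-\frac{3\phi'''(t)^2}{J^5}<0 .
\end{equation}
Since $\phi''(c)=-q/2$, we have $e''(z)\to-q/(2-q)$ as $z\downarrow\kappa$. Also $e'$ is positive and tends to $0$ at infinity, so $e$ is not a polynomial. Thus each derivative of $e$ has only isolated zeros in $(\kappa,\infty)$.

\section{Exponent Analysis}\label{sec:exp}
\subsection{Some properties of stationary points}
Consider a definable curve tending to $0$ in $\R^\CS$ along which $\Delta\neq0$. Near its end it can be parametrized by $r=\|u\|$. The Puiseux expansions give $ru'(r)=u(r)+o(r)$ and $\Delta(u(r))=\beta r^\nu(1+o(1))$ with $\beta\neq0$. Here $\nu\geq2$ by \eqref{expand}. Computing $r\frac{d}{dr}\Delta(u(r))$ in two ways yields
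\begin{equation}\label{arc}
(\nu+o(1))\,\Delta(u)=\langle\nabla\Delta(u),u\rangle+o\big(\|u\|\,\|\nabla\Delta(u)\|\big)\qquad\text{along the curve.}
\end{equation}
The first inequality of the next lemma is a form of the Bochnak--\L{}ojasiewicz inequality \cite{BL}.

\begin{lemma}\label{lem:basic}
At any stationary point and for all small $u$,
\begin{align}
|\Delta(u)|&\leq\|u\|\,\|\nabla\Delta(u)\|,\label{BL}\\
\Delta(u)&\leq C\big(\|\nabla\Delta(u)\|^2+\|u\|^3\big).\label{PL}
\end{align}
\end{lemma}
\begin{proof}
If \eqref{BL} fails arbitrarily close to $0$, it fails along a definable curve tending to $0$. Then \eqref{arc} gives $\nu\leq1$, a contradiction.

Let $u$ lie in a polyhedral cone on which $\nabla Q$ is linear. Hoffman's bound \cite{Hof} gives a point $v$ of that cone with $\nabla Q(v)=0$ and $\|u-v\|\leq C\|\nabla Q(u)\|$. By homogeneity, $2Q(v)=\langle\nabla Q(v),v\rangle=0$. As $\nabla Q$ is Lipschitz,
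\[
Q(u)\leq C\|u-v\|^2\leq C\|\nabla Q(u)\|^2.
\]
Now \eqref{PL} follows from $\Delta=Q+O(\|u\|^3)$ and $\nabla\Delta=\nabla Q+O(\|u\|^2)$.
\end{proof}

The cubic term of $\Delta$ can be arbitrarily degenerate on the zero set of $Q$. The next lemma cancels this term, and the leading terms that remain have the same sign.

\begin{lemma}\label{lem:euler}
Let $x^*$ be second-order stationary and put $c_*:=\lambda\big|\binom q4\big|\big/\big(2|\CS|\,\|x^*\|_\infty^{4-q}\big)$. Then for all small $u$,
\begin{equation}\label{euler}
3\Delta(u)-\langle\nabla\Delta(u),u\rangle\geq c_*\|u\|^4 .
\end{equation}
\end{lemma}
\begin{proof}
Homogeneity gives $3Q(u)-\langle\nabla Q(u),u\rangle=Q(u)\geq0$. For small $t$,
\[
3g(t)-tg'(t)=\sum_{j\geq4}(3-j)\binom qjt^j\geq\frac12\Big|\binom q4\Big|\,t^4 .
\]
Insert both relations into \eqref{expand} and use $\sum_iu_i^4\geq\|u\|^4/|\CS|$.
\end{proof}

\subsection{Second-order stationary points}
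\begin{theorem}[{\bf Cubic error bound}]\label{thm:eb}
Let $x^*$ be second-order stationary. Then for all $x$ near $x^*$,
\begin{equation}\label{eb}
G(x)\geq\frac{c_*}4\|x-x^*\|^3,\qquad |F(x)-F(x^*)|^{3/4}\leq C\,G(x).
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{blow} it suffices to consider $x=x^*+u$ with $u\in\R^\CS$. Conditions \eqref{euler} and \eqref{BL} give $c_*\|u\|^4\leq4\|u\|\|\nabla\Delta(u)\|$, which is the first bound. Substituting it into \eqref{BL} gives $|\Delta|\leq C\|\nabla\Delta\|^{4/3}$.
\end{proof}

Above the level $F(x^*)$ a finer inequality holds. It is the source of the rates in Section \ref{sec:alg}.

\begin{lemma}\label{lem:fine}
Let $x^*$ be second-order stationary. There is an $\epsilon\in(0,1/3)$ such that for all small $u$ with $\Delta(u)>0$,
\begin{equation}\label{fine}
\Delta(u)^{1-\epsilon}\leq C\,\|u\|^{1-3\epsilon}\,\|\nabla\Delta(u)\| .
\end{equation}
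\end{lemma}
\begin{proof}
Work in a ball on which \eqref{BL}, \eqref{euler} and \eqref{eb} hold. For $t>0$ define
\[
\omega(t):=\sup\Big\{\frac{\Delta(u)}{\|u\|\|\nabla\Delta(u)\|}:\ 0<\Delta(u)\leq t\|u\|^3\Big\},\qquad\sup\emptyset:=0 .
\]
This function is definable, nondecreasing and at most $1$. We claim that $\omega(t)\to0$ as $t\downarrow0$.

Otherwise there are a $\delta>0$ and a sequence of points $u\neq0$ along which
\begin{equation}\label{bad}
\Delta(u)\geq\delta\|u\|\|\nabla\Delta(u)\|,\qquad \Delta(u)/\|u\|^3\to0 .
\end{equation}
By \eqref{eb}, these points satisfy $\Delta(u)/\|u\|^3\geq\delta c_*\|u\|/4$, so they tend to $0$. Curve selection, applied to the pairs $(u,\Delta(u)/\|u\|^3)$, gives a definable curve tending to $0$ on which \eqref{bad} holds. The second relation in \eqref{bad} means that $\nu>3$. By the first, the error term in \eqref{arc} is $o(\Delta)$. Hence \eqref{arc} and \eqref{euler} give
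\[
(\nu+o(1))\Delta(u)=\langle\nabla\Delta(u),u\rangle\leq3\Delta(u).
\]
This is impossible because $\Delta(u)>0$, and the claim follows.

The Puiseux expansion and $\omega\leq1$ now give $\omega(t)\leq Ct^\epsilon$ for all $t>0$ and some $\epsilon\in(0,1/3)$. Taking $t=\Delta(u)/\|u\|^3$ proves \eqref{fine}.
\end{proof}

\begin{theorem}[{\bf KL exponents}]\label{thm:kl}
The following statements hold.
\begin{itemize}
\item[1)] If $x^*$ is second-order stationary, then $\vartheta(x^*)<3/4$.
\item[2)] If $x^*$ is a local minimizer, then $\|u\|^3\leq C\Delta(u)$ for small $u$, and $\vartheta(x^*)\leq2/3$.
\end{itemize}
\end{theorem}
\begin{proof}
1) By \eqref{fine} and \eqref{eb}, $\Delta^{1-\epsilon}\leq C\|\nabla\Delta\|^{(4-3\epsilon)/3}$ wherever $\Delta>0$. Thus $\vartheta(x^*)\leq(3-3\epsilon)/(4-3\epsilon)<3/4$.

2) Choose $r_0$ so that $\Delta\geq0$ and \eqref{euler} hold for $\|u\|\leq r_0$. For a unit vector $v$, condition \eqref{euler} reads $\frac d{dr}\big(r^{-3}\Delta(rv)\big)\leq-c_*$. Integrating from $r$ to $r_0$ gives $\Delta(rv)\geq c_*(r_0-r)r^3$, which is the cubic growth. Then \eqref{BL} yields $\Delta\leq C\Delta^{1/3}\|\nabla\Delta\|$.
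\end{proof}

Example \ref{ex:svm} will show that $2/3$ is attained. The other constants are already sharp for least squares.

\begin{proposition}\label{pro:sharp}
Let $q\in(0,1)$.
\begin{itemize}
\item[1)] There is a CS problem with $n=2$ for which the power $3$ in \eqref{eb} cannot be lowered.
\item[2)] For each $d\geq1$, there is a CS problem with $n=8d+4$ that has a second-order stationary point with $\vartheta(x^*)\geq3/4-2^{-d-3}$.
\end{itemize}
\end{proposition}
\begin{proof}
We first embed a cubic form $P(y)=\sum_{i=1}^n(Ly)_i^3$, where $L$ is any matrix with $n$ rows. Let $M$ be the orthogonal projector onto $({\rm range}\,L)^\perp$, and let $\mathbf1$ be the vector of ones. Put
\[
\lambda=1,\qquad A=(M+q(1-q)I)^{1/2},\qquad b=A\mathbf 1+qA^{-1}\mathbf 1 .
\]
Then $x^*=\mathbf1$ is second-order stationary, and $\Delta(u)=\frac12\|Mu\|^2+\sum_ig(u_i)$. By the implicit function theorem, the equation $v+Mg'(Ly+v)=0$ has a solution $v=O(\|y\|^2)$ in the range of $M$. At $u=Ly+v$ we have $M\nabla\Delta(u)=0$, and hence $\|\nabla\Delta(u)\|\leq C\|L^\top\nabla\Delta(u)\|$. Expanding $g$ gives
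\begin{equation}\label{cubic}
\Delta(u)=\binom q3P(y)+O(\|y\|^4),\qquad\|\nabla\Delta(u)\|\leq C\big(\|\nabla P(y)\|+\|y\|^3\big).
\end{equation}

1) For $L=(1,-1)^\top$ we have $P=0$ and $\|u\|\asymp|y|$. So $\|\nabla\Delta(u)\|\leq C\|u\|^3$ along this curve.

2) In the variables $y=(t,a_0,\ldots,a_d,b_1,\ldots,b_d)$, take
\[
P(y)=ta_d^2+\sum_{j=1}^db_j(ta_j-a_{j-1}^2).
\]
Each of its $2d+1$ monomials is a sum of four cubes of linear forms, because
\[
24XYZ=(X+Y+Z)^3+(X-Y-Z)^3+(Y-X-Z)^3+(Z-X-Y)^3.
\]
Thus $P$ has the required form with $n=8d+4$.

Let $p=2^{d+1}$. Define $\hat y(\tau)$ by $t=1$, $a_j=\tau^{2^j}$, $b_d=-2a_d$, and $b_j=2a_jb_{j+1}$ for $j<d$. On this curve $P=\tau^p$, and all partial derivatives vanish except those in $a_0$ and $t$. The chain rule gives $\partial_{a_0}P=p\tau^{p-1}$, and homogeneity then gives $\partial_tP=(3-p)\tau^p$.

Now set $y=\delta\tau^p\hat y(\tau)$ with a small fixed $\delta>0$. As $\tau\downarrow0$, condition \eqref{cubic} gives
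\[
\Delta(u)=\Big(\binom q3\delta^3+O(\delta^4)\Big)\tau^{4p}\asymp\tau^{4p},\qquad\|\nabla\Delta(u)\|=O(\tau^{3p-1}).
\]
Therefore $\vartheta(x^*)\geq(3p-1)/(4p)=3/4-2^{-d-3}$.
\end{proof}

\subsection{Strict saddle points}
One negative eigenvalue removes every restriction on the singularity. The proof starts from a rotation invariant problem with a continuum of coordinates, which has a whole sphere of saddle points. We perturb it, and then pass to finitely many coordinates while keeping a Taylor polynomial unchanged.

\begin{theorem}[{\bf Universality}]\label{thm:univ}
Let $q\in(0,1)$, $\varepsilon\in(0,q/2)$ and $N\geq3$. Let $P$ be a polynomial on $\R^d$ whose monomials have degrees between $3$ and $N$. Then there is a CS problem with $\lambda=1$ and
\begin{equation}\label{spec}
(q/2-\varepsilon)I\prec A^\top A\prec I
\end{equation}
that has a stationary point $x^*$ with the following properties.
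\begin{itemize}
\item[1)] All entries of $x^*$ exceed $c$. In particular, $x^*$ is P-stationary with step size $1$.
\item[2)] There are analytic coordinates $(\xi,\eta,\zeta)\in\R^d\times\R\times\R^{n-d-1}$ centered at $x^*$, a $\delta>0$, and an analytic function $R(\xi)=O(\|\xi\|^{N+1})$ such that
\begin{equation}\label{normal}
F-F(x^*)=\delta P(\xi)+R(\xi)-\eta^2+\|\zeta\|^2 .
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
\underline{Step 1: A sphere of saddle points.} Let $z$ be uniform on a compact interval $\mathcal I\subset(\kappa,\infty)$. Independently, let $a$ be uniform on the closed ball $\mathcal B\subset\R^{d+1}$ centered at $0$ for which $\E\,aa^\top=I$. For small $y$, rotation invariance gives $\E\,e(z+\langle a,y\rangle)=h(\|y\|)$ with $h$ even and analytic. By \eqref{env},
\[
h(r)=h(0)+\frac{m_2}2r^2+\frac{m_4}{24}r^4+O(r^6),\qquad m_2=\E\,e''(z)<0,\qquad m_4<0 .
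\]
For small $r_*>0$, put $\rho:=-h'(r_*)/r_*>0$ and $\psi(r):=\rho r^2/2+h(r)$. Then
\[
\psi'(r_*)=0,\qquad\psi''(r_*)=m_4r_*^2/3+O(r_*^4)<0.
\]
By taking $\mathcal I$ close to $\kappa$ and then $r_*$ small, we bring $\rho$ as close to $q/(2-q)$ as we wish. Fix them so that
\begin{equation}\label{rho}
\rho/(1+\rho)>q/2-\varepsilon,
\end{equation}
and so that $z+\langle a,y\rangle>\kappa$ on $\mathcal I\times\mathcal B$ whenever $\|y\|\leq2r_*$.

Let $y^*:=(0,\ldots,0,r_*)$ and $\xi:=(y_1,\ldots,y_d)$. Near $y^*$ we can write $\psi(\|y\|)-\psi(r_*)=-\eta_0^2$, where $(\xi,\eta_0)$ are analytic coordinates centered at $y^*$.

\underline{Step 2: Finitely many terms.} Let $\mathcal T$ be the space of polynomials on $\R^{d+1}$ of degree at most $N$ with no constant term. Let $\pi(z,a)\in\mathcal T$ be the Taylor polynomial of $v\mapsto e(z+\langle a,y^*+v\rangle)$ with its constant term removed.

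These polynomials span $\mathcal T$. To see this, choose $z'$ in the interior of $\mathcal I$ with $e^{(j)}(z')\neq0$ for $1\leq j\leq N$. For all small $a$,
\[
\pi(z'-\langle a,y^*\rangle,a)(v)=\sum_{j=1}^N\frac{e^{(j)}(z')}{j!}\langle a,v\rangle^j .
\]
A linear functional that vanishes on all these polynomials vanishes on each $\langle a,\cdot\rangle^j$, by comparing degrees in $a$. Such powers span $\mathcal T$.

Identify $\mathcal T$ with a Euclidean space. Since $\pi$ is continuous and spans $\mathcal T$, the matrix $\E\,\pi\pi^\top$ is invertible. The continuous function $\chi:=\langle\pi,(\E\,\pi\pi^\top)^{-1}P\rangle$ then satisfies $\E\,\chi\pi=P$. For small $\delta>0$, the density $1+\delta\chi$ is positive. Carath\'eodory's theorem gives finitely many points $(z_i,a_i)\in\mathcal I\times\mathcal B$ and weights $w_i>0$ with
\[
\sum_iw_i\pi(z_i,a_i)=\E\,\pi+\delta P,\qquad\Sigma:=\sum_iw_ia_ia_i^\top=I+\delta\,\E\,\chi aa^\top .
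\]
By \eqref{rho}, we can fix $\delta$ so that $\Sigma\succ0$ and $\rho/(\rho+\|\Sigma\|)>q/2-\varepsilon$. Define
\[
\Phi(y):=\frac\rho2\|y\|^2+\sum_iw_i\,e(z_i+\langle a_i,y\rangle).
\]
By construction,
\begin{equation}\label{jet}
\Phi(y)-\Phi(y^*)=\delta P(\xi)-\eta_0^2+O(\|y-y^*\|^{N+1}).
\end{equation}
For fixed $\xi$, the critical point in $\eta_0$ is a nondegenerate maximum of size $O(\|\xi\|^N)$. The Morse lemma with parameters therefore gives analytic coordinates $(\xi,\eta)$ in which
\begin{equation}\label{phinormal}
\Phi-\Phi(y^*)=\delta P(\xi)+R(\xi)-\eta^2,\qquad R(\xi)=O(\|\xi\|^{N+1}).
\end{equation}

We can also make the weights nearly equal. For small $\bar w>0$, split the $i$th term into $\lceil w_i/\bar w\rceil-1$ equal terms. This changes neither $\Phi$ nor $\Sigma$. After relabeling there are $n$ terms, and the ratios $\omega_i:=w_i/\bar w$ exceed $1$ and are as close to $1$ as we wish.

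\underline{Step 3: The CS problem.} For $v\in\R^n$ define
\[
\Psi(v,y):=\frac\rho2\|y\|^2+\sum_{i=1}^nw_i\Big[\frac12(v_i-z_i-\langle a_i,y\rangle)^2+|v_i|^q\Big].
\]
Minimizing over $v$ gives $\Phi(y)$, attained at $X_i(y):=\Prox(z_i+\langle a_i,y\rangle)>c$. In $y$, the function $\Psi$ is quadratic with Hessian $K:=\rho I+\Sigma$, and its minimizer $Y(v)$ is affine in $v$. Put $\widetilde F(v):=\min_y\Psi(v,y)$.

Let $W={\rm diag}(w_i)$, and let $U$ have rows $\sqrt{w_i}\,a_i^\top$. Then $\widetilde F$ is the sum of $\sum_iw_i|v_i|^q$ and a quadratic with Hessian $W^{1/2}HW^{1/2}$, where
\[
H=I-UK^{-1}U^\top,\qquad\frac{\rho}{\rho+\|\Sigma\|}I\preceq H\preceq I .
\]
In the variables $x_i=\omega_i^{1/q}v_i$, the function $\widetilde F/\bar w$ is $\|x\|_q^q$ plus a quadratic with Hessian $DHD$, where $D={\rm diag}(\omega_i^{1/2-1/q})\prec I$. Up to a constant, this is a CS objective $F$ with $A^\top A=DHD$. It satisfies \eqref{spec} when the $\omega_i$ are close enough to $1$. Let $x^*$ correspond to $v=X(y^*)$. Its entries exceed $c$.

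\underline{Step 4: Transfer of the normal form.} Write $\|y\|_K^2=\langle y,Ky\rangle$. For all $v$ and $y$,
\begin{equation}\label{square}
\widetilde F(v)=\Psi(v,y)-\tfrac12\|y-Y(v)\|_K^2 .
\end{equation}
Since $\nabla\Phi(y)=\nabla_y\Psi(X(y),y)=K(y-Y(X(y)))$, we obtain
\begin{equation}\label{dual}
Y(X(y))=y-K^{-1}\nabla\Phi(y),\qquad\widetilde F(X(y))=\Phi(y)-\tfrac12\|\nabla\Phi(y)\|^2_{K^{-1}} .
\end{equation}
As $e''<0$, we have $\nabla^2\Phi\preceq\rho I\prec K$. So $Y\circ X$ is a local diffeomorphism. Hence so is $(y,\zeta)\mapsto X(y)+\zeta$, where $\zeta$ ranges over the kernel of the linear part of $Y$.

By \eqref{square}, $\widetilde F(X(y)+\zeta)$ differs from $\Psi(X(y)+\zeta,y)$ by a function of $y$ alone. It therefore has a nondegenerate minimum in $\zeta$ at $0$. The Morse lemma with parameters gives $\widetilde F=\widetilde F(X(y))+\|\zeta\|^2$ after an analytic change of $\zeta$.

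It remains to remove the last term in \eqref{dual}, for which we use Moser's path method \cite{Mos}. For $t\in[0,1]$ set
\[
\Phi_t:=\Phi-\tfrac t2\|\nabla\Phi\|_{K^{-1}}^2,\qquad V_t:=\tfrac12(K-t\nabla^2\Phi)^{-1}\nabla\Phi .
\]
Then $\nabla\Phi_t=(K-t\nabla^2\Phi)K^{-1}\nabla\Phi$, and so $\partial_t\Phi_t+\langle V_t,\nabla\Phi_t\rangle=0$. Since $V_t(y^*)=0$, the flow of $V_t$ exists up to time $1$ near $y^*$. It is an analytic diffeomorphism that fixes $y^*$ and transforms $\Phi_1=\widetilde F\circ X$ into $\Phi$.

Together with \eqref{phinormal}, this proves \eqref{normal} once the factor $1/\bar w$ is absorbed into $\delta$, $R$, $\eta$ and $\zeta$. In particular, $x^*$ is stationary. Finally, $\Prox(x^*-\nabla f(x^*))=\Prox(x^*+\phi'(x^*))=x^*$, which completes 1).
\end{proof}

\begin{corollary}\label{cor:one}
For every $q\in(0,1)$, $\varepsilon\in(0,q/2)$ and integer $p\geq3$, some CS problem satisfying \eqref{spec} has a P-stationary point with step size $1$ and $\vartheta(x^*)=1-1/p$. Moreover, some CS problem with $n\leq2p$ has a stationary point with $\vartheta(x^*)\geq1-1/p$.
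\end{corollary}
\begin{proof}
Take $d=1$, $P=\xi^p$ and $N=p$. The exponent is invariant under changes of coordinates, and that of \eqref{normal} is $1-1/p$.

For the second claim, parametrize the circle $\|y\|=r_*$ near $y^*$ by $\xi$. By \eqref{jet}, on this circle we have $\nabla\Phi=(p\delta\xi^{p-1},0)+O(|\xi|^p)$. This relation amounts to $2p$ linear equations in the weights. By Carath\'eodory's theorem for cones, it can be kept with at most $2p$ positive weights.

Define $\widetilde F$ from these weights. Relations \eqref{square} and \eqref{dual} remain valid. On the circle they give
\[
\widetilde F(X(y))-\widetilde F(X(y^*))=(\delta+o(1))\xi^p,\qquad\|\nabla\widetilde F(X(y))\|\leq C\|\nabla\Phi(y)\|\leq C|\xi|^{p-1}.
\]
The scaling $x_i=w_i^{1/q}v_i$ turns $\widetilde F$ into a CS objective, up to a constant.
\end{proof}

\section{Descent Methods}\label{sec:alg}
The iterations of PSNP and PCSNP \cite{ZXWP} satisfy, for a fixed $\sigma>0$,
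\begin{equation}\label{psnp}
\begin{aligned}
&w^k\in\Prox_{\alpha_k\phi}(x^k-\alpha_k\nabla f(x^k)),&&F(w^k)\leq F(x^k)-\tfrac\sigma4\|w^k-x^k\|^2,\\
&\supp(x^{k+1})\subseteq\supp(w^k),&&F(x^{k+1})\leq F(w^k)-\tfrac\sigma2\|x^{k+1}-w^k\|^2 .
\end{aligned}
\end{equation}
Here $x^{k+1}$ is either $w^k$ or the result of a damped Newton step from $w^k$ on its support. We assume $\inf_k\alpha_k>0$, which holds for constant steps and for Armijo backtracking. Iterative thresholding is the case $x^{k+1}=w^k$. The analysis needs only the following property, where $d_k:=\|x^{k+1}-x^k\|$.

\begin{definition}[{\bf Descent sequence}]
A sequence $\{x^k\}$ is a descent sequence if there is an $a>0$ such that for all large $k$,
\begin{equation}\label{desc}
F(x^k)-F(x^{k+1})\geq a\big(d_k^2+G(x^k)^2\big).
\end{equation}
\end{definition}

\subsection{Convergence analysis}
The next lemma is standard in substance; compare \cite{ABS} and \cite[Theorem 4.1]{ZXWP}.

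\begin{lemma}\label{lem:conv}
The following statements hold.
\begin{itemize}
\item[1)] Every descent sequence converges to a stationary point and eventually has the support of that point.
\item[2)] Every sequence satisfying \eqref{psnp} is a descent sequence. So is every sequence satisfying the conditions of \cite{ABS}, namely $d_k^2\leq C(F(x^k)-F(x^{k+1}))$ and $G(x^{k+1})\leq Cd_k$.
\end{itemize}
\end{lemma}
\begin{proof}
1) By coercivity and \eqref{desc}, the sequence is bounded, $d_k\to0$ and $G(x^k)\to0$. By \eqref{blow}, its nonzero entries stay away from $0$, so its sign pattern is eventually constant. The tail therefore lies in a compact convex set of vectors with this sign pattern. On this set the gradient of $F$ on the support is Lipschitz.

Let $x^*$ be an accumulation point. It is stationary, and $\Delta_k:=F(x^k)-F(x^*)$ eventually decreases to $0$. If $\Delta_k=0$ for a large $k$, then the sequence is eventually constant. Otherwise \eqref{desc} gives $\Delta_k-\Delta_{k+1}\geq2a\,d_kG(x^k)$. By concavity, for each $\epsilon\in(0,1)$,
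\begin{equation}\label{concave}
\Delta_k^\epsilon-\Delta_{k+1}^\epsilon\geq2a\epsilon\,\Delta_k^{\epsilon-1}G(x^k)\,d_k .
\end{equation}
With $\epsilon=1-\theta$, the \L{}ojasiewicz inequality gives $d_k\leq C(\Delta_k^\epsilon-\Delta^\epsilon_{k+1})$ whenever $x^k$ is near $x^*$. Start from a large index at which $x^k$ is close to $x^*$. Summing this bound shows by induction that the sequence stays near $x^*$ and has finite length.

2) Under \eqref{psnp}, both sequences are bounded, and $w^k-x^k$ and $x^{k+1}-w^k$ tend to $0$. The nonzero entries of $w^k$ have modulus at least $(2\alpha_k\lambda(1-q))^{1/(2-q)}$ by \cite[Proposition 2.3]{ZXWP}. So $w^k$ and $x^k$ eventually share one sign pattern, with nonzero entries bounded away from $0$. For $i$ in the common support, the optimality of $w_i^k$ gives
\[
\nabla_if(x^k)+\phi'(x_i^k)=(x_i^k-w_i^k)/\alpha_k+\phi'(x_i^k)-\phi'(w_i^k).
\]
Thus $G(x^k)\leq C\|x^k-w^k\|$, and \eqref{desc} follows from \eqref{psnp}.

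Under the conditions of \cite{ABS}, we again have $d_k\to0$ and $G(x^k)\to0$. The Lipschitz property found in 1) gives $G(x^k)\leq G(x^{k+1})+Cd_k\leq Cd_k$, and hence \eqref{desc}.
\end{proof}

\subsection{Local convergence rate}
For a descent sequence with limit $x^*$, write $r_k:=\|x^k-x^*\|$ and $\Delta_k:=F(x^k)-F(x^*)$.

\begin{theorem}[{\bf Rate dichotomy}]\label{thm:rate}
Let a descent sequence converge to a second-order stationary point. Then exactly one of the following holds.
\begin{itemize}
\item[1)] There is a $\gamma\in(0,1)$ such that $\Delta_{k+1}\leq\gamma\Delta_k$ and $r_k\leq C\gamma^{k/2}$ for all large $k$.
\item[2)] $r_k\asymp1/k$ and $\Delta_k\asymp1/k^3$ as $k\to\infty$.
\end{itemize}
Case 2) holds whenever $\Delta_k>0$ for all large $k$ and $\liminf_k\Delta_k/r_k^2=0$.
\end{theorem}
\begin{proof}
If the sequence is eventually constant, then 1) holds. Otherwise $\Delta_k>0$ and $r_k>0$ for all large $k$. All indices below are taken large.

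\underline{Step 1: Upper bounds.} By \eqref{concave} and \eqref{fine},
\[
d_j\leq Cr_j^{1-3\epsilon}(\Delta_j^\epsilon-\Delta_{j+1}^\epsilon).
\]
Let $R_k:=\sup_{j\geq k}r_j$. Summing over $j\geq k$ gives $R_k\leq\sum_{j\geq k}d_j\leq CR_k^{1-3\epsilon}\Delta_k^\epsilon$. Hence
\begin{equation}\label{growth}
r_k^3\leq R_k^3\leq C\Delta_k .
\end{equation}
So cubic growth holds along the sequence, even when $x^*$ is not a minimizer. Now \eqref{BL} gives $\Delta_k^{2/3}\leq CG(x^k)$, and \eqref{desc} gives $\Delta_k-\Delta_{k+1}\geq\Delta_k^{4/3}/C$. By the convexity of $t^{-1/3}$, we get $\Delta_{k+1}^{-1/3}-\Delta_k^{-1/3}\geq1/(3C)$. Therefore
\begin{equation}\label{upper}
\Delta_k\leq C/k^3,\qquad r_k\leq C/k .
\end{equation}

\underline{Step 2: Two regimes.} By \eqref{desc} and \eqref{PL}, there is a $\gamma_0\in(0,1)$ with
\begin{equation}\label{rec}
\Delta_{k+1}\leq\gamma_0\Delta_k+ar_k^3 .
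\end{equation}
Choose $\tau\in(0,1)$ with $\gamma:=\gamma_0/\tau^3<1$, and put $\delta:=a(1-\tau)^2$. Suppose that $\Delta_k\leq\delta r_k^2$. Then $d_k\leq(\Delta_k/a)^{1/2}\leq(1-\tau)r_k$, so $r_{k+1}\geq\tau r_k$. Since $r_k\to0$, condition \eqref{rec} gives
\[
\Delta_{k+1}/r_{k+1}^2\leq\gamma\delta+ar_k/\tau^2\leq\delta .
\]
Thus either $\Delta_k>\delta r_k^2$ for all large $k$, or $\Delta_k\leq\delta r_k^2$ for all large $k$. In the first regime, \eqref{rec} gives $\Delta_{k+1}\leq(\gamma_0+ar_k/\delta)\Delta_k\leq\gamma\Delta_k$. Together with $r_k^2<\Delta_k/\delta$, this is 1).

\underline{Step 3: Lower bounds in the second regime.} Here $r_{k+1}\geq\tau r_k$, and \eqref{rec} gives
\[
\Delta_{k+1}/r_{k+1}^3\leq\gamma\,\Delta_k/r_k^3+a/\tau^3 .
\]
Hence $\Delta_k\leq Cr_k^3$. Given a large $k$, let $j<k$ be the last index with $r_j\geq2r_k$. This index tends to infinity with $k$, and $r_j\leq r_{j+1}/\tau<2r_k/\tau$. The Cauchy--Schwarz inequality and \eqref{desc} yield
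\[
r_k\leq r_j-r_k\leq\sum_{i=j}^{k-1}d_i\leq(k\Delta_j/a)^{1/2}\leq C(kr_k^3)^{1/2}.
\]
So $r_k\geq1/(Ck)$. With \eqref{growth} and \eqref{upper}, this proves 2). The condition in the last assertion of the theorem excludes the first regime.
\end{proof}

\begin{remark}
Under the second-order sufficient condition we have $r_k^2\leq C\Delta_k$, so only case 1) occurs. For CS problems, this and \cite[Theorem 3.2]{HLMY} show that the limit in case 2) is never a local minimizer. Example \ref{ex:svm} shows that semismooth losses behave differently.
\end{remark}

The second-order assumption in Theorem \ref{thm:rate} cannot be dropped. Consider iterative thresholding for a CS problem with $\alpha=\lambda=1$:
\begin{equation}\label{it}
x^{k+1}=\Prox\big(x^k-A^\top(Ax^k-b)\big).
\end{equation}
If $(q/2)I\prec A^\top A\prec I$, then every nonzero limit satisfies the sufficient condition by \cite[Corollary 3.1]{ZXWP}, and the convergence is linear. Just below this threshold there is no uniform rate.

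\begin{theorem}[{\bf Slow convergence from the origin}]\label{thm:slow}
Let $q\in(0,1)$ and $\varepsilon\in(0,q/2)$, and let $p\geq3$ be an integer. There is a CS problem satisfying \eqref{spec} for which iteration \eqref{it}, started from $x^0=0$, converges with
\[
\|x^k-x^*\|\asymp k^{-1/(p-2)} .
\]
The same holds for all $x^0$ in a nonempty open set.
\end{theorem}
\begin{proof}
\underline{Step 1: A slow orbit.} Apply Theorem \ref{thm:univ} with $d=1$, $P=\xi^p$ and $N=p$. Write \eqref{it} as $x^{k+1}=T(x^k)$, where
\[
T(x)=\Prox(Bx+s),\qquad B=I-A^\top A\succ0,\qquad s=A^\top b.
\]
Near $x^*$ the map $T$ is analytic, and $T(x)+\phi'(T(x))=x-\nabla f(x)$. With $J:={\rm diag}(1+\phi''(x_i^*))\succ0$, this gives
\begin{equation}\label{step}
\nabla F(x)=(J+o(1))(x-T(x))\quad\text{as }x\to x^*.
\end{equation}
The Jacobian of $T$ at $x^*$ is $J^{-1}B=I-J^{-1}\nabla^2F(x^*)$. It is diagonalizable with positive eigenvalues. By \eqref{normal}, the eigenvalue $1$ is simple, with eigenvector $v:=\partial x/\partial\xi$ at $x^*$.

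The center manifold theorem \cite{Shub} gives a locally invariant $C^1$ curve through $x^*$ tangent to $v$. Parametrize it by $\xi$, and let $T$ send $\xi$ to $\xi^+$. On the curve, $x-T(x)=(\xi-\xi^+)(v+o(1))$. Taking the inner product of \eqref{step} with $\partial x/\partial\xi$ and using \eqref{normal}, we find
\[
(p\delta+o(1))\,\xi^{p-1}=(\langle Jv,v\rangle+o(1))(\xi-\xi^+).
\]
So $\xi^+=\xi-(\beta+o(1))\xi^{p-1}$ with $\beta>0$. For a small positive starting value, $\xi_k$ decreases to $0$, and $\xi_{k+1}^{2-p}-\xi_k^{2-p}\to(p-2)\beta$. Hence there is a point $\hat x$ with $\|T^k(\hat x)-x^*\|\asymp k^{-1/(p-2)}$.

\underline{Step 2: Reaching the orbit from zero.} We add two scalar coordinates $y$ and $z$. For small $\tau>0$, put
\[
\Lambda:=\tau^{-7/4},\qquad h:=\frac{B(\hat x-\Prox(s))}{\Prox(\tau\Lambda)}=O(\tau^{3/4}),
\]
and define
\[
\widetilde B:=\begin{bmatrix}B&h&0\\h^\top&2\tau&-\tau\\0&-\tau&2\tau\end{bmatrix},\qquad\tilde s:=\begin{bmatrix}s\\\tau\Lambda\\\Lambda\end{bmatrix}.
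\]
The lower $2\times2$ block is at least $\tau I$, while $h^\top B^{-1}h=O(\tau^{3/2})$. So $\widetilde B\succ0$ for small $\tau$. Also $\widetilde B\to{\rm diag}(B,0,0)$ as $\tau\to0$. Thus $\widetilde A:=(I-\widetilde B)^{1/2}$ satisfies \eqref{spec}. With $\tilde b:=\widetilde A^{-1}\tilde s$, iteration \eqref{it} becomes
\begin{align*}
x^{k+1}&=\Prox(Bx^k+y_kh+s),\\
y_{k+1}&=\Prox\big(\langle h,x^k\rangle+2\tau y_k+\tau(\Lambda-z_k)\big),\\
z_{k+1}&=\Prox(\Lambda+2\tau z_k-\tau y_k).
\end{align*}
Start from zero. Then $x^1=\Prox(s)$, $y_1=\Prox(\tau\Lambda)\in(0,\tau\Lambda]$ and $|z_1-\Lambda|\leq\kappa$. The choice of $h$ gives $x^2=T(\hat x)$.

We claim that for small $\tau$ and all $k\geq1$,
\[
|z_k-\Lambda|\leq4\tau\Lambda,\qquad y_{k+1}=0,\qquad x^{k+1}=T^k(\hat x).
\]
We argue by induction. The points $x^1$ and $T^k(\hat x)$ are bounded independently of $\tau$. So the argument of $\Prox$ in the update of $y$ has modulus at most $O(\tau^{3/4})+6\tau^2\Lambda=O(\tau^{1/4})$, which is below $\kappa$. Moreover,
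\[
|z_{k+1}-\Lambda|\leq\kappa+2\tau\Lambda+9\tau^2\Lambda\leq4\tau\Lambda .
\]
Finally, $y_k=0$ gives $x^{k+1}=T(x^k)$ for $k\geq2$. This proves the claim.

For $k\geq2$ we have $z_{k+1}=\Prox(\Lambda+2\tau z_k)$. This map is a contraction, since $\Prox'\leq2$ on $(\kappa,\infty)$. So $z_k$ converges linearly, and the total error has exact order $k^{-1/(p-2)}$.

Lastly, the set $\{u:\|\widetilde Bu+\tilde s\|_\infty<\kappa\}$ is open, and it is nonempty because $\widetilde B$ is invertible. One iteration maps it to $0$.
\end{proof}

\subsection{Some examples}
We return to three of the losses treated in \cite{ZXWP}.

\begin{example}[CS problems]\label{ex:cs}
Let $n=1$, $f(t)=\frac12\big(t-\frac{2-q}{1-q}\big)^2$ and $\lambda=\frac1{q(1-q)}$. Then $F(1+u)-F(1)=\lambda g(u)$. So $t=1$ is second-order stationary but is not a minimizer.

Take a small constant step size. Near $1$, the proximal step is strictly increasing and fixes $1$. It maps $t>1$ into $(1,t)$ because $F'(t)>0$. The Newton correction at $t>1$ is $F'(t)/F''(t)=(1/2+o(1))(t-1)$, so a damped Newton step also stays in $(1,t]$. Started slightly above $1$, iterative thresholding, PSNP and PCSNP therefore decrease to $1$ with $\Delta_k\asymp r_k^3$. By Theorem \ref{thm:rate}, their errors have exact order $1/k$.
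\end{example}

\begin{example}[Squared hinge loss SVM]\label{ex:svm}
In \cite[Example 4.3]{ZXWP}, take one feature and the four labeled samples $(1,1)$, $(-1,-1)$, $(\beta,1)$ and $(-\beta,-1)$. The loss is even in the bias. At zero bias it equals
\[
f(t,0)=\tfrac12t^2+\tfrac\mu4\max\{1-t,0\}^2+\tfrac\mu4\max\{1-\beta t,0\}^2 .
\]
Choose
\[
\beta=\frac{1-q}{2(2-q)},\qquad\mu=\frac{4(2-q)}{\beta(1-q)},\qquad\lambda=\frac{1+\mu\beta^2/2}{q(1-q)} .
\]
Direct calculation at $x^*=(1,0)$ gives $\Delta(u)=\frac\mu4\max\{-u,0\}^2+\lambda g(u)$. Hence $x^*$ is a strict local minimizer with $\vartheta(x^*)=2/3$.

An iteration that starts with zero bias keeps zero bias. So the argument of Example \ref{ex:cs} applies, and PSNP and PCSNP converge at the exact order $1/k$. Thus the sufficient condition in \cite[Corollary 4.4]{ZXWP} cannot be weakened to strict local minimality.
\end{example}

\begin{example}[$L_2$ norm regularized logistic regression]\label{ex:lr}
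Without the piecewise quadratic structure there is no uniform exponent, even at local minimizers with $n=1$. Let $\ell(t)=\ln(1+\exp(-t))$, and let $p\geq4$ be even. A change of variable gives
\begin{equation}\label{mellin}
\int_0^\infty(\ln2-\ell(at))\,a^{-1-q}\,da=C_q\,t^q,\qquad t>0,\qquad0<C_q<\infty .
\end{equation}
Let $v(a):=(a^j\ell^{(j)}(a))_{j=1}^p$ be the vector of the first $p$ derivatives of $t\mapsto\ell(at)$ at $t=1$. Its entries are asymptotic to $(-a)^j\exp(-a)$ as $a\to\infty$, so no nontrivial combination of them is constant. Hence both the vectors $v(a)$ and the vectors $v'(a)$, $a>0$, span $\R^p$.

Differentiating \eqref{mellin} shows that the derivative vector of $-t^q$ is an integral of $v$ against a positive density. It therefore lies in the interior of the convex cone generated by $v$. For small $\delta>0$, the same is true of the derivative vector of
\[
-t^q-\delta t^2/2+\delta(t-1)^p.
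\]
Write the latter vector as a finite sum $\sum_iw_iv(a_i)$ with $w_i>0$. Since it is an interior point, we may include $p$ nodes at which the vectors $v'(a_i)$ are independent. By the inverse function theorem, we can then make the weights rational by moving these nodes slightly.

Divide by $\sum_iw_i$ and repeat samples according to their weights. This gives an instance of \cite[Example 4.2]{ZXWP} with all labels equal to $1$, $\lambda=1/\sum_iw_i$ and $\mu=\delta\lambda$, for which
\[
F(t)-F(1)=\delta\lambda(t-1)^p+O(|t-1|^{p+1}).
\]
Thus $t=1$ is a strict local minimizer with exponent $1-1/p$.
\end{example}

\section{Conclusion}
For piecewise quadratic losses, the supremum of the KL exponent of \eqref{sol} is $2/3$ at local minimizers, $3/4$ at second-order stationary points and $1$ at strict saddle points. When the second-order sufficient condition is replaced by the necessary one, the error of a descent method decays either at least linearly or at the exact order $1/k$. When the necessary condition also fails, iterative thresholding has no uniform polynomial rate.

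Two questions are not settled here. The largest exponent for CS problems in a fixed dimension $n$ is at least $1-O(1/n)$ by Corollary \ref{cor:one}, whereas the upper bound from \cite{DK} for rational $q$ is exponentially close to $1$. Also, Theorem \ref{thm:slow} concerns iterative thresholding, and we have not shown that PSNP can be equally slow at a strict saddle point.

\begin{thebibliography}{99}
\bibitem{ZXWP} S. Zhou, X. Xiu, Y. Wang, D. Peng. Revisiting $L_q$ $(0\leq q<1)$ norm regularized optimization. arXiv:2306.14394 (2023).
\bibitem{AB} H. Attouch, J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. Math. Program. 116, 5--16 (2009).
\bibitem{LP} G. Li, T. K. Pong. Calculus of the exponent of Kurdyka--\L{}ojasiewicz inequality and its applications to linear convergence of first-order methods. Found. Comput. Math. 18, 1199--1232 (2018).
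\bibitem{HLMY} Y. Hu, C. Li, K. Meng, X. Yang. Linear convergence of inexact descent method and inexact proximal gradient algorithms for lower-order regularization problems. J. Global Optim. 79, 853--883 (2021). Numbering as in arXiv:1708.07010.
\bibitem{CGWY} X. Chen, D. Ge, Z. Wang, Y. Ye. Complexity of unconstrained $L_2$-$L_p$ minimization. Math. Program. 143, 371--383 (2014).
\bibitem{DK} D. D'Acunto, K. Kurdyka. Explicit bounds for the \L{}ojasiewicz exponent in the gradient inequality for polynomials. Ann. Polon. Math. 87, 51--61 (2005).
\bibitem{CPQ} Y. Chen, S. Pan, A. Qi. Explicit KL exponents for PLQ functions on the sphere. arXiv:2611.32392 (2026).
\bibitem{JO} C. Josz, W. Ouyang. Computing Kurdyka--\L{}ojasiewicz exponents via composition and symmetry. arXiv:2602.22553 (2026).
\bibitem{ABS} H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss--Seidel methods. Math. Program. 137, 91--129 (2013).
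\bibitem{ZLX} J. Zeng, S. Lin, Z. Xu. Sparse regularization: convergence of iterative jumping thresholding algorithm. IEEE Trans. Signal Process. 64, 5106--5118 (2016).
\bibitem{WPY} Y. Wu, S. Pan, X. Yang. A regularized Newton method for $\ell_q$-norm composite optimization problems. SIAM J. Optim. 33, 1676--1706 (2023).
\bibitem{BHWY} L. Bai, Y. Hu, H. Wang, X. Yang. Avoiding strict saddle points of nonconvex regularized problems. arXiv:2401.09274 (2024).
\bibitem{BL} J. Bochnak, S. \L{}ojasiewicz. A converse of the Kuiper--Kuo theorem. In: Proceedings of Liverpool Singularities Symposium I, Lecture Notes in Math. 192, 254--261. Springer (1971).
\bibitem{KMP} K. Kurdyka, T. Mostowski, A. Parusi\'nski. Proof of the gradient conjecture of R. Thom. Ann. of Math. 152, 763--792 (2000).
\bibitem{DM} L. van den Dries, C. Miller. Geometric categories and o-minimal structures. Duke Math. J. 84, 497--540 (1996).
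\bibitem{BDL} J. Bolte, A. Daniilidis, A. Lewis. The \L{}ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. SIAM J. Optim. 17, 1205--1223 (2007).
\bibitem{Hof} A. J. Hoffman. On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49, 263--265 (1952).
\bibitem{Mos} J. Moser. On the volume elements on a manifold. Trans. Amer. Math. Soc. 120, 286--294 (1965).
\bibitem{Shub} M. Shub. Global Stability of Dynamical Systems. Springer (1987).
\end{thebibliography}
\end{document}
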